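\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Bx}{\bm{x}}
\newcommand{\Bt}{\bm{t}}

\title{A Short Proof of the Markov Basis Theorem for the
Common Diagonal Effect Model of Two-Way Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional test of a common diagonal effect in a two-way
contingency table requires a Markov chain on the tables with given row
sums, column sums and diagonal sum. Hara, Takemura and Yoshida proved
that six types of moves connect all such tables. We give a short,
self-contained proof of their theorem. One inequality between the
margins shows that at most two moves put a positive frequency in a
certain cell, chosen from the sufficient statistic alone. The theorem
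then follows by induction on the sample size. The proof needs neither
an analysis of sign patterns nor the known Markov basis for structural
zeros, and it applies to tables of every size.
\end{abstract}

\section{Introduction}

This paper concerns the common diagonal effect model, in which one
parameter describes how all the diagonal cells of a two-way
contingency table depart from independence. To test the model by the
Markov chain Monte Carlo method of \citet{DS}, one needs a Markov
basis for tables with fixed row sums, column sums and diagonal sum.

\citet{HTY} found such a basis, made of six types of moves of degree
at most four. Their proof reduces the $L_1$-distance between two
tables. When the two diagonals agree, it quotes a theorem of
\citet{AT} on structural zeros. When they differ, it runs through a
nested list of sign patterns of the difference. \citet{OT} extended
the result to block diagonal effects, again by distance reduction.
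For blocks of size one their argument gives a second proof, with
separate sign pattern lemmas for the zero diagonal, for the moves of
degree three and for the moves of degree four (their Lemmas 2--4).
We know of no other proof.

We prove the theorem by working with one table at a time. Take the
category $b$ whose row sum and column sum have the largest product.
Every move swaps the names of two categories in a few observations,
and the maximality of $b$ provides the observations needed to swap $b$
into a prescribed cell. One observation in that cell can then be
deleted from all the tables. The same inequality handles zero and
non-zero diagonals, so no earlier result is used.

The plan of forcing an edge chosen from the degrees, deleting it and
applying induction is that of \citet{Havel} and \citet{Hakimi} for
graphs with given degrees. Versions for directed graphs were given by
\citet{KW} and \citet{EMT}. The last paper is the closest in method.
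It treats zero-one tables with zero diagonal, and our exchanges (A)
and (B) below are the swaps in its Lemma 4. What we add is the choice
of $b$ by the product of its margins, together with inequality
(\ref{eq:key}), which make the plan work for any fixed diagonal sum.

Section \ref{sec:model} recalls the model and Section \ref{sec:prelim}
fixes notation. The moves, the theorem and its whole proof are in
Section \ref{sec:main}. Section \ref{sec:examples} has two examples,
and Section \ref{sec:remarks} has some remarks on the scope of the
argument.

\section{The common diagonal effect model for two-way tables}
\label{sec:model}

Let $\Bx=\{x_{ij}\}$ be an $R\times C$ table of non-negative integers
with total $n$. The common diagonal effect model has cell
probabilities
\[
\log p_{ij}=\mu+\alpha_i+\beta_j+\gamma\delta_{ij},
\]
where $\delta_{ij}$ is $1$ for $i=j$ and $0$ otherwise. Its sufficient
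statistic $\Bt$ is the list of the sums
\[
x_{i+}=\sum_j x_{ij},\qquad x_{+j}=\sum_i x_{ij},\qquad
x_S=\sum_i x_{ii}.
\]
Following \citet{HTY}, we call the problem of connecting the tables
with the same $\Bt$ the \emph{diagonal sum problem}.

\section{Preliminaries on Markov bases}
\label{sec:prelim}

A \emph{fiber} is the set of all tables with a given $\Bt$. A
\emph{move} is an integer array whose row sums, column sums and
diagonal sum vanish. A finite set of moves is a \emph{Markov basis} if
any two tables in a fiber are joined by a path of non-negative tables,
each step of which adds or subtracts a move of the set.

We regard a table as a multiset of $n$ \emph{units}, in which the unit
$ij$ occurs $x_{ij}$ times. Applying a move then means replacing some
of the units by others.

\section{The Markov basis for the common diagonal effect model}
\label{sec:main}

These are the moves of \citet{HTY}. Within each array, different
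letters denote different indices.
\begin{itemize}
\item Types I and II:
\[
\begin{array}{c|rr}
 & b & c\\ \hline
a & +1 & -1\\
i & -1 & +1
\end{array}
\qquad\qquad
\begin{array}{c|rrr}
 & b & c & a\\ \hline
b & 0 & +1 & -1\\
c & -1 & 0 & +1\\
a & +1 & -1 & 0
\end{array}
\]
\item Types III and IV:
\[
\begin{array}{c|rrr}
 & b & c & i\\ \hline
b & +1 & 0 & -1\\
c & 0 & -1 & +1\\
i & -1 & +1 & 0
\end{array}
\qquad\qquad
\begin{array}{c|rrr}
 & b & c & j\\ \hline
b & +1 & 0 & -1\\
c & 0 & -1 & +1\\
i & -1 & +1 & 0
\end{array}
\]
\item Types V and VI, together with their transposes:
\[
\begin{array}{c|rrr}
 & b & c & j\\ \hline
b & +1 & +1 & -2\\
c & -1 & -1 & +2
\end{array}
\qquad\qquad
\begin{array}{c|rrrr}
 & b & c & j & k\\ \hline
b & +1 & +1 & -1 & -1\\
c & -1 & -1 & +1 & +1
\end{array}
\]
\end{itemize}

Reading off the negative and the positive entries, we get four
\emph{exchanges}, each of which swaps the letters $b$ and $c$. Here
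$b\ne c$, and $a,i,j,k\notin\{b,c\}$ are now allowed to coincide.
\[
\begin{array}{lrcll}
\text{(A)} & ac,\ ib &\to& ab,\ ic
 & \text{Type I, or no change if $a=i$};\\
\text{(B)} & ac,\ cb,\ bj &\to& ab,\ bc,\ cj
 & \text{Type II if $a=j$};\\
\text{(C)} & cc,\ ib,\ bj &\to& bb,\ ic,\ cj
 & \text{Type III if $i=j$, Type IV if not};\\
\text{(D)} & cc,\ cb,\ bj,\ bk &\to& bb,\ bc,\ cj,\ ck
 & \text{Type V if $j=k$, Type VI if not}.
\end{array}
\]
For $a\neq j$, exchange (B) is the Type I move $ac,\,bj\to aj,\,bc$
followed by the Type I move $aj,\,cb\to ab,\,cj$.

\begin{theorem}[\citealp{HTY}]
\label{thm:main}
For all $R$ and $C$, the moves of Types I--VI that fit in an
$R\times C$ table form a Markov basis for the diagonal sum problem.
\end{theorem}

\begin{proof}
We may assume that the table is square, by adding zero rows or
columns. These stay zero throughout a fiber, so no move along a path
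touches them.

Fix a non-empty fiber with $n\ge1$. Among the non-zero columns, choose
$b$ to maximize $x_{b+}x_{+b}$. Then
\begin{equation}
\label{eq:max}
x_{b+}x_{+b}\ \ge\ x_{c+}x_{+c}\qquad\text{for every } c.
\end{equation}
If $x_S>0$, then (\ref{eq:max}) shows that row $b$ is non-zero too,
and we call $bb$ the \emph{pivot}. If $x_S=0$, the units of column $b$
lie outside row $b$, so we can choose a non-zero row $a\ne b$, and we
call $ab$ the pivot. These choices depend only on $\Bt$.

We claim that \emph{a table $\Bx$ of the fiber that lacks the pivot
acquires it by one exchange or its transpose.} Such a table has
$x_{bb}=0$. For some $c\ne b$ it contains a unit $cc$ if $x_S>0$, and
a unit $ac$ with $a\neq c$ if $x_S=0$. Call a unit $ib$ or $bj$
\emph{outer} if its other index is not in $\{b,c\}$.

\medskip\noindent
{\bf Case 1} (column $b$ has an outer unit and, if $x_S>0$, so does
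row $b$): Apply (A) if $x_S=0$, and (C) if $x_S>0$.

\medskip\noindent
{\bf Case 2} (otherwise): We may assume that column $b$ has no outer
unit, because for $x_S>0$ the setting is symmetric under
transposition. Thus $x_{cb}=x_{+b}>0$, and so
$x_{c+}\ge x_{+b}+x_{cc}$. Also $x_{+c}\ge x_{bc}+1$, because of the
unit $cc$ or $ac$. By (\ref{eq:max}),
\begin{equation}
\label{eq:key}
x_{b+}x_{+b}\ \ge\ (x_{+b}+x_{cc})(x_{bc}+1).
\end{equation}
Hence $x_{b+}-x_{bc}\ge1$, with strict inequality if $x_{cc}>0$. This
difference is the number of outer units in row $b$. Since $\Bx$ also
contains $cb$, we can apply (B) if $x_S=0$, and (D) if $x_S>0$. The
claim is proved.

\medskip
Now use induction on $n$, the case $n=0$ being trivial. By the claim,
any two tables of the fiber can be moved to tables that contain the
pivot. Delete one copy of the pivot from each. The resulting tables
lie in a common fiber with total $n-1$, so a path joins them. Adding
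the pivot back to every table on this path completes the proof.
\end{proof}

The proof also bounds the length of the paths.

\begin{corollary}
\label{cor:canonical}
Every non-empty fiber contains a table $\Bx^*$ that can be reached
from each table of the fiber by at most $2n-x_S$ moves of Types I--VI.
\end{corollary}

\begin{proof}
Always take the smallest admissible $b$ and $a$, and let $\Bx^*$
consist of the $n$ pivots deleted in the course of the induction.
They depend only on $\Bt$. Each of the $x_S$ diagonal pivots costs at
most one move, and each of the other $n-x_S$ costs at most two.
\end{proof}

\section{Numerical examples}
\label{sec:examples}

We illustrate each case of the proof once.

\begin{example}
Take the $12\times12$ table of birth and death months from \citet{DS},
reproduced as Table 3 of \citet{HTY}. Its diagonal sum is positive,
and April has the largest product, $x_{4+}x_{+4}=12\cdot10$. The pivot
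is therefore $44$, and this cell is empty. We have $x_{11}=x_{24}=1$
and $x_{43}=2$, so Case 1 holds with $c=1$. The Type IV move
$11,\,24,\,43\to44,\,21,\,13$ creates the pivot.
\end{example}

\begin{example}
For the table on the left below, the products are $2,2,1,0$. Take
$b=1$ and $c=2$. Column $1$ has no outer unit, so Case 2 holds, and
(\ref{eq:key}) guarantees two outer units in row $1$. They are $13$
and $14$, and a Type VI move creates the pivot $11$:
\[
\begin{pmatrix}
0&0&1&1\\ 1&1&0&0\\ 0&0&0&1
\end{pmatrix}
\ \longrightarrow\
\begin{pmatrix}
1&1&0&0\\ 0&0&1&1\\ 0&0&0&1
\end{pmatrix}.
\]
The later pivots are $12$, $23$, $24$ and $34$. Thus the table on the
right is the table $\Bx^*$ of Corollary \ref{cor:canonical}.
\end{example}

\section{Concluding remarks}
\label{sec:remarks}

\citet{HTY} state their theorem for $\min(R,C)\ge3$ and
$\max(R,C)\ge4$, and list the smaller sizes separately. The proof
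above covers all sizes together. They also observe that the diagonal
may be replaced by any set $S$ with at most one cell in each row and
each column. This follows from Theorem \ref{thm:main}: give a row and
a column the same label exactly when they meet in a cell of $S$, and
add zero rows and columns until every label has both.

For $x_S=0$ the proof uses only (A) and (B). It therefore includes a
proof of the fact, due to \citet{AT} and quoted in the original
argument, that Types I and II connect the tables with given margins
and structural zeros on the diagonal.

The earlier proofs show in addition that the moves reduce the
$L_1$-distance. That property is not part of Theorem \ref{thm:main},
and our argument neither uses nor proves it.

\begin{thebibliography}{8}

\bibitem[Aoki and Takemura(2005)]{AT}
S.~Aoki and A.~Takemura.
\newblock Markov chain Monte Carlo exact tests for incomplete two-way
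contingency tables.
\newblock \emph{J. Stat. Comput. Simul.}, 75:787--812, 2005.

\bibitem[Diaconis and Sturmfels(1998)]{DS}
P.~Diaconis and B.~Sturmfels.
\newblock Algebraic algorithms for sampling from conditional
distributions.
\newblock \emph{Ann. Statist.}, 26:363--397, 1998.

\bibitem[Erd\H{o}s et~al.(2010)]{EMT}
P.~L. Erd\H{o}s, I.~Mikl\'os, and Z.~Toroczkai.
\newblock A simple Havel--Hakimi type algorithm to realize graphical
degree sequences of directed graphs.
\newblock \emph{Electron. J. Combin.}, 17:R66, 2010. arXiv:0905.4913.

\bibitem[Hakimi(1962)]{Hakimi}
S.~L. Hakimi.
\newblock On realizability of a set of integers as degrees of the
vertices of a linear graph.~I.
\newblock \emph{J. Soc. Indust. Appl. Math.}, 10:496--506, 1962.

\bibitem[Hara et~al.(2009)]{HTY}
H.~Hara, A.~Takemura, and R.~Yoshida.
\newblock A Markov basis for conditional test of common diagonal effect
in quasi-independence model for square contingency tables.
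\newblock \emph{Comput. Statist. Data Anal.}, 53:1006--1014, 2009.
arXiv:0802.2603.

\bibitem[Havel(1955)]{Havel}
V.~Havel.
\newblock A remark on the existence of finite graphs (in Czech).
\newblock \emph{\v{C}asopis P\v{e}st. Mat.}, 80:477--480, 1955.

\bibitem[Kleitman and Wang(1973)]{KW}
D.~J. Kleitman and D.~L. Wang.
\newblock Algorithms for constructing graphs and digraphs with given
valences and factors.
\newblock \emph{Discrete Math.}, 6:79--88, 1973.

\bibitem[Ogawa and Takemura(2012)]{OT}
M.~Ogawa and A.~Takemura.
\newblock Markov bases for typical block effect models of two-way
contingency tables.
\newblock \emph{J. Multivariate Anal.}, 112:219--229, 2012.
arXiv:1112.4310.

\end{thebibliography}
\end{document}
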